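# Exact Recovery of Latent Dual Networks without Proxy Dominance, and the Sharp Threshold for Link Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juodis, Kapetanios and Sarafidis (2026) recover a latent panel network by forward instrumental-variable screening, provided that each equation has boundedly many proxy links and that true links dominate them at every step. We remove both restrictions. The forward path collects all true links in a bounded number of steps, and one pruning step then gives exact recovery. With a preliminary truncation, $q>4$ moments suffice even if the number of units $N$ is nearly exponential in the number of periods $T$. We also find the sharp minimax threshold. For a network with $L$ links it is $\bar\omega\{2\sqrt{\log N}+\sqrt{2\log L}\}/\sqrt T$, where $\bar\omega$ bounds the long-run standard deviations of the IV scores. A polynomial-time procedure succeeds above the threshold, and no procedure succeeds uniformly below it.

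## 1. Introduction

Shocks travel through a network, so a unit responds to many units with which it has no direct link. Separating these proxies from true links is the main difficulty in estimating the model

$$
y_{i,t}=\eta_i+\beta_i'x_{i,t}+\sum_{j\ne i}\alpha_{i,j}y_{j,t}+\varepsilon_{i,t},\qquad i\le N,\quad t\le T, \tag{1}
$$

when $A=(\alpha_{i,j})$ is unknown. In a dual network, $A=\rho_1W_1+\rho_2W_2$ with $\rho_1>0>\rho_2$, where $W_1$ and $W_2$ are non-negative, row-normalised and disjointly supported.

Juodis, Kapetanios and Sarafidis (2026), henceforth JKS, propose the forward procedure BOLMT, which repeatedly adds the candidate with the largest IV $t$-ratio. Their Theorem 3.1 proves exact recovery. Besides regularity conditions, it requires:

- bounded numbers of links and proxies in each equation;
- diagonal dominance among the true links;
- dominance of true links over proxies at every step;
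- link coefficients of larger order than $\sqrt{\log N/T}$.

Under heavy tails, $N$ must also be polynomial in $T$. These conditions exclude simple networks. A directed ring has unboundedly many proxies, and BOLMT fails on a network with four connected units (Section 4.1).

We improve the theorem in two ways. First, Theorem 3.1 shows that BOLMT followed by one pruning step needs no proxy dominance and no bound on the number of proxies. With one instrument per candidate, it needs no diagonal dominance either. When the covariates are uncorrelated across units, Theorem 3.2 covers every dual network of bounded in-degree with $|\rho_1|+|\rho_2|<1$, including networks with dominant units.

Second, we replace the order condition on link strength by the exact constant. Theorem 3.3 attains the threshold in the abstract, allowing serial dependence, heavy tails, overidentification and slowly growing degrees. Theorem 3.4 gives the matching lower bound.

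For least squares, forward selection without dominance is well understood (Wang, 2009; Ing and Lai, 2011; Kozbur, 2020). Those proofs use the fall in the residual sum of squares at each step. That argument is unavailable here because the instruments change with the selected set. We show instead that the successive IV fits come from nested, uniformly bounded oblique projections, so their total variation over $n$ steps is $O(n^{1-\gamma})$ for some $\gamma>0$. The underlying inequality is a Hilbert-space version of the basis estimates of Gurarii and Gurarii (1971) and James (1972). Feischl (2022) proves a closely related inequality for adaptive finite elements. Its use for IV selection appears to be new.

Pruning itself is standard. JKS use a variant in their application, without theory. Kapetanios, Sarafidis and Ventouri (2026) analyse retesting in least squares with fixed numbers of signals and proxies.

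Penalised IV methods provide another route. Gautier and Rose obtain exact selection by thresholding under sensitivity conditions, so dominance was not known to be necessary for recovery by other methods. Belloni, Hansen and Newey (2022) construct simultaneous confidence bands, assuming independent observations and sparse orthogonalising instruments. Chernozhukov, Huang and Wang develop debiased GMM for networks with dependent data. To our knowledge, this literature does not determine the minimax constant for network recovery. The form of our threshold comes from the Gaussian sequence model (Butucea et al., 2018). We show that it remains attainable in a simultaneous system, with no sparsity condition on the reduced form or on the orthogonalising instruments.

Section 2 describes the procedures and Section 3 states the results. Section 4 gives examples and limitations, and Section 5 concludes. Proofs are in Appendix A.

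## 2. Model and estimation

### 2.1 Network representation

We absorb $\eta_i$ into $\beta_i$ by including a constant in $x_{i,t}$. Define

$$
S_i=\{j:\alpha_{i,j}\neq0\},\qquad k=\max_i|S_i|,\qquad L=1\vee\sum_i|S_i|,
$$

$$
b_T=\min_{i,\;j\in S_i}|\alpha_{i,j}|,\qquad r=\sqrt{\log N/T}.
$$

*Exact recovery* means that every $S_i$ and the sign of every link are estimated correctly. Limits are taken as $T\to\infty$ and $N=N_T\to\infty$. We write $\langle u,v\rangle=E(uv)$, $\|u\|=\langle u,u\rangle^{1/2}$, and $|\cdot|_p$ for vector norms. Time and equation indices are dropped when no confusion arises.

Each unit $j$ has a vector $z_j$ of excluded instruments. Fix an equation $i$. For a set of units $F\not\ni i$, the regressors and instruments are

$$
C_F=(x_i',(y_j)_{j\in F})',\qquad Z_F=(x_i',(z_j')_{j\in F})'.
$$

Let $P_F$ be the $L^2$ projection on the span of $Z_F$. Put $Q_F=E(Z_FZ_F')$, $G_F=E(Z_FC_F')$ and $\Gamma_F=G_F'Q_F^{-1}G_F$. The population 2SLS coefficient and residual variance are

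$$
\theta_F=\Gamma_F^{-1}G_F'Q_F^{-1}E(Z_Fy_i),\qquad \sigma_F^2=E(y_i-\theta_F'C_F)^2 .
$$

For $j\in F$, let $\mathbf e_j$ select the coordinate of $y_j$. The *effective instrument* for $y_j$ is $\psi_{j,F}=\mathbf e_j'\Gamma_F^{-1}G_F'Q_F^{-1}Z_F$. It satisfies

$$
E(\psi_{j,F}C_F)=\mathbf e_j,\qquad \theta_{F,j}=\langle\psi_{j,F},y_i\rangle,\qquad \|\psi_{j,F}\|^2=(\Gamma_F^{-1})_{jj}. \tag{2}
$$

It is the only linear combination of the entries of $P_FC_F$ with the first property.

The screening signal of candidate $j$ given a set $H$ is

$$
m_j(H)=\frac{\theta_{F,j}}{\sigma_F\|\psi_{j,F}\|},\qquad F=H\cup\{j\}.
$$

Hats denote sample counterparts. The JKS statistic is $t_{i,j,H}=\sqrt T\,\hat m_j(H)$.

### 2.2 The algorithms

We first truncate every observed variable to $[-\kappa,\kappa]$, where $\kappa=(T/\log N)^{1/q}$ and $q>4$ is the number of moments assumed. Both algorithms use the truncated data. For this device see, for example, Fan, Wang and Zhu (2021).

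**Algorithm 1 (pruned BOLMT).** For each equation $i$:

1. Start from $H=\varnothing$. While $\max_{j\notin H\cup\{i\}}|t_{i,j,H}|>c_N$, add a maximiser to $H$.
2. Return $\{j\in H:|t_{i,j,H\setminus\{j\}}|>c_N\}$, with the signs of these statistics.

The second algorithm applies forward selection to the instruments. It enlarges $F$ to make $\hat\psi_{j,F}$ almost orthogonal to every competing candidate. Define

$$
\hat\Delta_l(F)=\Big|T^{-1}\sum_t\hat\psi_{j,F,t}\,y_{l,t}\Big|,\qquad \hat\Delta(F)=\max_{l\notin F\cup\{i\}}\hat\Delta_l(F).
$$

Let $[v]_s$ keep the $s$ entries of $v$ that are largest in absolute value and set the others to zero.

**Algorithm 2 (boosted instruments).** Given an integer $M$, for each equation $i$:

1. For each $j\ne i$, start from $F_1=\{j\}$. For $m<M$, obtain $F_{m+1}$ by adding one $l\notin F_m\cup\{i\}$, drawn with probability proportional to $N^{M\hat\Delta_l(F_m)}$. Then draw $m\in\{1,\dots,M-1\}$ with probability proportional to $N^{-M\hat\Delta(F_m)}$. Set $\hat F_j=F_m$ and $\hat\psi_j=\hat\psi_{j,\hat F_j}$.
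2. For $j,l\ne i$, put $g_j=T^{-1}\sum_t\hat\psi_{j,t}y_{i,t}$ and $R_{jl}=1\{l\ne j\}\,T^{-1}\sum_t\hat\psi_{j,t}y_{l,t}$. Let $\hat\tau=M^{-1}\vee\max_{j,l}|R_{jl}|$ and $s=\lceil\hat\tau^{-1/2}\rceil$. From $\alpha^{(0)}=0$, make $\lceil\log T\rceil$ iterations of $\alpha^{(n+1)}=g-R[\alpha^{(n)}]_s$. Call the result $\hat\alpha$.
3. Let $\hat\varepsilon_t$ be the residual from a least-squares regression of $y_{i,t}-[\hat\alpha]_s'y_{-i,t}$ on $x_{i,t}$. With $\ell=\lceil\log^2T\rceil$, put
$$
\hat\omega_j^2=T^{-1}\sum_{|t-t'|\le\ell}\hat\psi_{j,t}\hat\varepsilon_t\,\hat\psi_{j,t'}\hat\varepsilon_{t'} .
$$
Return $\{j:T\hat\alpha_j^2>c_N^2\hat\omega_j^2\}$, with the signs of $\hat\alpha_j$.

Approximate orthogonalisation follows the debiasing literature (Javanmard and Montanari, 2014), and Step 2 is iterative hard thresholding (Blumensath and Davies, 2009). The draws in Step 1 use the exponential mechanism of McSherry and Talwar (2007). As in Dwork et al. (2015) and Zrnic and Jordan (2023), randomisation limits the effect of selection on tail probabilities.

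## 3. Theoretical Results

### 3.1 Assumptions

The constants below do not depend on $i$, $F$, $M$, $N$ or $T$.

**Assumption 1 (sampling).** The vectors $x_i$ and $z_j$ have bounded dimension. The observed variables are jointly strictly stationary, with $q$th absolute moments at most $C$ for some $q>4$. The series of any $2M+1$ units are jointly strongly mixing, with coefficient at most $C\varphi^h$ at lag $h$, where $\varphi<1$. Finally, $\log N\le T^{1-c}$.

Let $K_i\supseteq S_i$ be a deterministic set of links and proxies. Its size is unrestricted, and it may contain all $N-1$ candidates. A nonempty set $F\not\ni i$ is *admissible* if $|F|\le M$ and $|F\setminus K_i|\le1$.

**Assumption 2 (instruments).** For every admissible $F$:

(i) $E(Z_F\varepsilon_i)=0$.

(ii) The covariance matrices of the non-constant entries of $Z_F$ and of $P_FC_F$ have smallest eigenvalue at least $c$.

(iii) If $H\subseteq F\subseteq K_i$, then $\|P_Hu\|\ge\nu\|P_Fu\|$ for every $u$ in the span of $C_H$, where $\nu\in(0,1]$.

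Part (iii) says that a model's own instruments capture a fixed fraction of the first-stage variation captured by a larger set. The fraction may be arbitrarily small. It follows from (ii) whenever the eigenvalues there are also bounded above, as in JKS.

**Assumption 3 (screening).** We have $k\le\bar k<\infty$, and:

(i) $c\le\sigma_F^2\le C$ for every admissible $F$.

(ii) $|m_j(H)|\le r$ whenever $H\subseteq K_i$, $|H|<M$ and $j\notin K_i\cup\{i\}$.

(iii) Either every $z_j$ is scalar, or
$$
\max_{j\in U}|m_j(H)|\ge c\max_{j\in U}|\alpha_{i,j}| \tag{3}
$$
whenever $H\subseteq K_i$, $|H\cup S_i|\le M$ and $U=S_i\setminus H\neq\varnothing$.

Part (ii) is void when $K_i$ contains all candidates. Condition (3) only prevents an overidentified search from stalling. It makes no comparison between links and proxies, and it holds automatically with scalar instruments (Lemma A.3).

The next assumption will replace Assumptions 2 and 3 in Theorem 3.2.

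**Assumption 4 (own-covariate design).** We have $x_i=(1,z_i)'$. The $z_j$ are scalar with unit variance, and are uncorrelated with one another and with all disturbances. Their slopes, denoted $\beta_j$, satisfy $c\le|\beta_j|\le C$. The disturbances have mean zero, and their covariance matrix has smallest eigenvalue at least $c$.

For the sharp threshold, define

$$
\gamma=\tfrac12\Big\{1-\log_2\Big(1+\sqrt{1-\nu^4/9}\Big)\Big\}\in(0,\tfrac12),\qquad e_T=r^{1-4/q}.
$$

**Assumption 5 (growth and scores).** Each $K_i$ contains all candidates. Moreover, $M\to\infty$, $M<N$, $k=o(M^{\gamma/2})$, and $\{M\log(NT)\}^{d_0}e_T\to0$ for a sufficiently large absolute constant $d_0$. For admissible $F\ni j$, the score $\zeta_t=\psi_{j,F,t}\varepsilon_{i,t}$ satisfies

$$
\sum_h|\operatorname{Cov}(\zeta_0,\zeta_h)|\le C,\qquad c\le\omega_{i,j,F}^2:=\sum_h\operatorname{Cov}(\zeta_0,\zeta_h)\le\bar\omega^2 .
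$$

If $k$ is bounded, $M$ may diverge arbitrarily slowly. Both $k$ and $\log N$ may also grow like small powers of $T$.

### 3.2 Exact Network Recovery

**Theorem 3.1.** *Given the constants in Assumptions 1–3, there is a finite $M_0$ with the following property. Suppose the assumptions hold with $M=M_0$, and let $c_N=C_t\sqrt{\log N}$ with $C_t$ sufficiently large. There is a constant $C_b$ such that, if $b_T\ge C_br$, then with probability tending to one Algorithm 1 makes fewer than $M_0$ forward steps in every equation and achieves exact recovery.*

*If $\sup_i|K_i|$ is bounded, one may take $M_0=\sup_i|K_i|+1$, omit Assumption 2(iii), and replace Assumption 3(iii) by (3) with $cb_T$ on its right-hand side.*

**Remark 3.1.** Assumptions 2, 3 and 6 of JKS imply the instrument and signal conditions in the last sentence of the theorem. Both of their tail regimes imply $\log N\le T^{1-c}$. Their proxy-dominance Assumption 7 and their high-level first-stage Assumption 4 are not used. Thus Theorem 3.1 covers their setting, except that our sampling conditions are placed on the variables and theirs on products of variables.

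For a large class of networks, no condition on screening signals or first stages has to be checked.

**Theorem 3.2.** *Suppose Assumption 4 holds, $k\le\bar k$, and $\max_i\sum_j|\alpha_{i,j}|\le a<1$. There is $M_0=O(\bar k^4)$ such that, under Assumption 1 with $M=M_0$, the conclusion of Theorem 3.1 holds.*

For a dual network, $|\rho_1|+|\rho_2|<1$ gives the row-sum condition. Cycles and out-degrees are unrestricted, and the disturbances may contain common factors.

### 3.3 The Sharp Recovery Threshold

Define

$$
b_T^*(\omega)=\frac{\omega\{2\sqrt{\log N}+\sqrt{2\log L}\}}{\sqrt T}.
$$

**Theorem 3.3.** *Suppose Assumptions 1, 2 and 5 hold, and $b_T\ge(1+\epsilon)b_T^*(\bar\omega)$ for a fixed $\epsilon>0$. Let $c_N=\Phi^{-1}\{1-p/(2N^\delta)\}$, with fixed $p\in(0,1)$ and $2<\delta<2(1+\epsilon)^2$. Then Algorithm 2 achieves exact recovery with probability tending to one.*

The critical value has the form proposed by JKS, whose theory requires an unspecified large $\delta$. Here $\delta$ may be arbitrarily close to 2. Assumption 3 is not needed, even with overidentification.

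**Theorem 3.4.** *Fix $\sigma>0$ and $\epsilon,\nu\in(0,1)$. Let $N,T,M,k$ satisfy the growth conditions of Assumption 5, and let $1\le L\le Nk/5$. There is a finite family $\mathcal P_T$ of Gaussian panels that satisfy Assumptions 1, 2 and 5 with $\bar\omega=\sigma+o(1)$. Each has $L$ links, in-degrees at most $k$, and $b_T=(1-\epsilon)b_T^*(\sigma)$. Moreover,*

$$
\inf_{\hat S}\ \max_{P\in\mathcal P_T}P(\hat S_i\ne S_i\text{ for some }i)\to1,
$$

*where the infimum is over all estimators, including randomised ones.*

In particular, when $L\asymp N$ the minimax threshold is $(2+\sqrt2)\,\bar\omega\sqrt{\log N/T}$.

### 3.4 Dual-Network Structure and Post-Selection Estimation

Because signs are recovered, Theorems 3.1–3.3 recover the supports of both $W_1$ and $W_2$. On the recovery event, any estimator computed from the original data and the estimated signed supports equals its oracle version. The mean-group limit theorem of JKS therefore carries over under their Assumption 8, which concerns only the oracle estimator.

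## 4. Extensions and discussions

### 4.1 Two Networks Outside the Earlier Theory

In both examples, Assumption 4 holds with unit slopes, and all covariates and disturbances are independent standard normal. Theorem 3.2 applies to both.

*A ring.* Let $\alpha_{i,i+1}=a\in(0,1)$, with indices modulo $N$. Equation (A.7) gives $|m_{i+n}(\varnothing)|\ge ca^n$ for $1\le n<N$. The number of candidates with signal above $r$ therefore diverges, so Assumptions 2 and 6(iii) of JKS cannot both hold.

*A diamond.* Let $\alpha_{1,2}=\alpha_{1,3}=0.3$ and $\alpha_{2,4}=\alpha_{3,4}=0.6$, with no other links. In equation 1,

$$
m_2(\varnothing)=m_3(\varnothing)=\frac{0.3}{\sqrt{1.2448}}\approx0.269,\qquad m_4(\varnothing)=\frac{0.36}{\sqrt{1.36}}\approx0.309 .
$$

All other signals vanish. With probability tending to one, BOLMT selects the proxy 4 first and never removes it. Some modification of BOLMT, such as pruning, is therefore necessary.

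### 4.2 Primitive Conditions for the Sharp Threshold

**Proposition 4.1.** *Suppose Assumption 4 holds and the spectral norm of $A$ is at most $a<1$. Then Assumption 2 holds for every $M$ and every $K_i$, and $\|\psi_{j,F}\|\le(1+a)/\min_l|\beta_l|$.*

Suppose also that Assumption 1 holds and that the disturbances have bounded variances, are serially uncorrelated, and are independent of the covariates. Then $\omega_{i,j,F}^2=\operatorname{Var}(\varepsilon_i)\|\psi_{j,F}\|^2$, and the score conditions in Assumption 5 follow.

### 4.3 Scope of the Theory

When the proxy set is large, the rank conditions must hold on all its subsets of size at most $M$. Theorem 3.3 needs uniform constants as $M$ diverges, which can fail in the presence of a dominant unit. For such networks, Theorem 3.2 gives the rate $r$ but no sharp constant.

Theorem 3.4 is a minimax statement, and particular networks may be easier to recover. We have not optimised $\gamma$ or $d_0$, and we report no finite-sample evidence.

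## 5. Concluding Remarks

Forward IV screening can tolerate proxies along its path. Stable first stages limit how many can enter before the true links, and one pruning step removes them. Applying the same geometry to the instruments yields a procedure that attains the minimax constant. The sharp constant for networks with dominant units remains open.

## Appendix A: Proofs

The constants $c,C$ may change from line to line. By block inversion, the non-constant block of $\Gamma_F^{-1}$ is the inverse covariance matrix of the non-constant fitted regressors. Its norm is therefore at most $1/c$. Since also $\langle\psi_{j,F},y_j\rangle=1$, every admissible $F$ satisfies

$$
c\le\|\psi_{j,F}\|\le C,\qquad\text{and}\qquad \theta_F=(\beta_i',(\alpha_{i,j})_{j\in F})'\ \text{ if }S_i\subseteq F. \tag{A.1}
$$

In the latter case, $c\sum_j\alpha_{i,j}^2\le\operatorname{Var}(P_Fy_i)\le C$.

### A.1 Nested projections and IV paths

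**Lemma A.1.** *Let $\Pi_0,\dots,\Pi_n$ be linear operators on a real Hilbert space, with $\Pi_l\Pi_m=\Pi_{\min(l,m)}$ and $\|\Pi_m\|\le K$, where $K\ge1$. Put $c_K=\sqrt{1-K^{-2}}$ and $\gamma_K=\{1-\log_2(1+c_K)\}/2$. Then, for every $x$,*

$$
\sum_{m=1}^n\|(\Pi_m-\Pi_{m-1})x\|\le3Kn^{1-\gamma_K}\|x\|.
$$

*Proof.* Let $D_m=\Pi_m-\Pi_{m-1}$. Choose unit vectors $f_m$ with $\langle f_m,D_mx\rangle=\|D_mx\|$, and put $g_m=D_m^*f_m$. Then $\|g_m\|\le2K$, and the sum equals $\langle\sum_mg_m,x\rangle$.

Let $u$ be a sum of some $g_m$ with $m\le l$, and let $v$ be a sum of some $g_m$ with $m>l$. Then $\Pi_l^*u=u$ and $\Pi_l^*v=0$, so $\|u\|\le K\|u+\lambda v\|$ for every real $\lambda$. Minimising over $\lambda$ gives $|\langle u,v\rangle|\le c_K\|u\|\|v\|$. Hence

$$
\|u+v\|^2\le(1+c_K)(\|u\|^2+\|v\|^2).
$$

Repeatedly halving the index set now yields

$$
\Big\|\sum_mg_m\Big\|^2\le(1+c_K)^{\lceil\log_2n\rceil}\,4K^2n\le8K^2n^{2-2\gamma_K}.\qquad\square
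$$

**Lemma A.2.** *Under Assumption 2, let $F_m=F_{m-1}\cup\{j_m\}$, $m=1,\dots,n$, be a strictly increasing chain in $K_i$ with $|F_n|\le M$. Put $\mu=\sum_{l\in S_i\setminus F_0}\alpha_{i,l}y_l$. Then*

$$
\sum_{m=1}^n\frac{|\theta_{F_m,j_m}|}{\|\psi_{j_m,F_m}\|}\le Cn^{1-\gamma}\|\mu\|, \tag{A.2}
$$

*and, for $j\in F_0$,*

$$
\sum_{m=1}^n\|\psi_{j,F_m}-\psi_{j,F_{m-1}}\|\le Cn^{1-\gamma}. \tag{A.3}
$$

*Proof.* Write $P_m=P_{F_m}$, $\mathcal Z_m=\operatorname{span}Z_{F_m}$ and $\mathcal Y_m=P_n\operatorname{span}C_{F_m}$. Both families of spaces increase with $m$. By Assumption 2(iii), $\|P_mu\|\ge\nu\|u\|$ on $\mathcal Y_m$.

For $x=(w,u)$ in the product Hilbert space $\mathcal Z_n\times\mathcal Y_n$, define $\Pi_mx=(w_m,u_m)\in\mathcal Z_m\times\mathcal Y_m$ by

$$
(w_m+u_m)-(w+u)\perp\mathcal Z_m,\qquad w_m-w\perp\mathcal Y_m. \tag{A.4}
$$

The first condition says $w_m+P_mu_m=P_m(w+u)$. Take its inner product with $u_m$ and use the second condition. This gives

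$$
\nu^2\|u_m\|^2\le\|P_mu_m\|^2=\langle u,P_mu_m\rangle-\langle w,u_m-P_mu_m\rangle\le\|x\|\,\|u_m\|.
$$

Thus any solution has $\|u_m\|\le\|x\|/\nu^2$ and $\|w_m\|\le\sqrt2\|x\|+\|u_m\|$. The square system (A.4) is therefore uniquely solvable, and $\|\Pi_m\|\le3/\nu^2$. Uniqueness and nesting give $\Pi_l\Pi_m=\Pi_{\min(l,m)}$. So Lemma A.1 applies with $\gamma_K=\gamma$.

For (A.2), let $u$ be the orthogonal projection of $P_n\mu$ on $\mathcal Y_n$, and let $w=P_n\mu-u$. Then $\|x\|\le\|\mu\|$. Writing $u_m=P_n(\vartheta_m'C_{F_m})$, conditions (A.4) become

$$
P_m(\mu-\vartheta_m'C_{F_m})\perp C_{F_m}.
$$

These are the 2SLS normal equations for $\mu$. Since $y_i-\mu-\varepsilon_i$ lies in the span of $C_{F_0}$, the coordinate $j_m$ of $\vartheta_m$ equals $\theta_{F_m,j_m}$. By (2), $\theta_{F_m,j_m}=\langle\psi_{j_m,F_m},u_m-u_{m-1}\rangle$. Cauchy–Schwarz and Lemma A.1 give (A.2).

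For (A.3), take $x=(\psi_{j,F_n},-\psi_{j,F_n})$, whose norm is bounded. Then $w_m=-P_mu_m$ lies in the span of $P_mC_{F_m}$, and $E(w_mC_{F_m})=\mathbf e_j$. Hence $w_m=\psi_{j,F_m}$, and Lemma A.1 gives (A.3). $\square$

**Lemma A.3.** *Under Assumptions 1, 2 and 3(i), with $k\le\bar k$ and scalar $z_j$, inequality (3) holds.*

*Proof.* For $j\in U$, let $\phi_j=\psi_{j,H\cup\{j\}}/\|\psi_{j,H\cup\{j\}}\|$. Because the model is exactly identified, $P_H\phi_j=P_Hu$ for some $u$ in the span of $C_H$. As $\phi_j\perp u$, Assumption 2(iii) gives

$$
\|P_H\phi_j\|^2=-\langle\phi_j-P_H\phi_j,\,(P_{H\cup\{j\}}-P_H)u\rangle\le\sqrt{\nu^{-2}-1}\;\|\phi_j-P_H\phi_j\|\,\|P_H\phi_j\|.
$$

Since $\|\phi_j\|=1$, it follows that $\|\phi_j-P_H\phi_j\|\ge\nu$. The coefficient of $z_j$ in $\phi_j$ is therefore at least $\nu/\|z_j\|$ in absolute value. By Assumption 2(ii), $\|\sum_{j\in U}\lambda_j\phi_j\|\ge c|\lambda|_2$ for all $\lambda$.

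Let $F=H\cup U$. The space $\{w\in\operatorname{span}Z_F:w\perp C_H\}$ has dimension $|U|$, so the $\phi_j$ form a basis of it. It contains $w=\sum_{j\in U}\alpha_{i,j}\psi_{j,F}$. With $\alpha_U=(\alpha_{i,j})_{j\in U}$, we have

$$
\langle w,y_i\rangle=|\alpha_U|_2^2,\qquad \|w\|^2=\alpha_U'(\Gamma_F^{-1})_{UU}\,\alpha_U\le C|\alpha_U|_2^2 .
$$

Thus $w=\sum_j\lambda_j\phi_j$ with $|\lambda|_2\le C|\alpha_U|_2$. Finally,

$$
|\alpha_U|_2^2=\sum_{j\in U}\lambda_j\,\sigma_{H\cup\{j\}}\,m_j(H)\le C\sqrt{\bar k}\,|\alpha_U|_2\max_{j\in U}|m_j(H)|.\qquad\square
$$

### A.2 Sample moments

We use two results of Merlevède, Peligrad and Rio (2009, Theorems 2 and 6). Let $X_t$ be centred, stationary, bounded by $B$, and strongly mixing at a fixed geometric rate. Put $v^2=\sum_h|\operatorname{Cov}(X_0,X_h)|$.

**(B)** For $n\ge2$ and $x>0$, with $c$ depending only on the mixing rate,
$$
\Pr\Big(\Big|\sum_{t\le n}X_t\Big|\ge x\Big)\le2\exp\Big\{-\frac{cx^2}{v^2n+B^2+xB\log^2n}\Big\}.
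$$

**(MD)** Consider a triangular array of such sequences. Suppose that $v^2$ is bounded and that $s_T^2=\operatorname{Var}(\sum_{t\le T}X_t)\ge cT$ eventually. If $\lambda_T\to\infty$ and $\lambda_TB^2\log^4T/T\to0$, then for each fixed $u>0$,
$$
\log\Pr\Big(\Big|\sum_{t\le T}X_t\Big|\ge us_T\sqrt{\lambda_T}\Big)=-\{u^2/2+o(1)\}\lambda_T .
$$

We also use Davydov's inequality. If two variables have mixing coefficient $\alpha$, their absolute covariance is at most $C\alpha^{1-4/q}$ times the product of their $L^{q/2}$ norms.

Tildes denote truncated variables. Population quantities always refer to the original variables. Note that $\kappa^2r=e_T$ and $e_T\log^2T\to0$.

**Lemma A.4.** *Under Assumption 1, there is $C_0$ such that the event*

$$
\mathcal E=\Big\{\Big|T^{-1}\sum_t\tilde X_t\tilde Y_t-E(XY)\Big|\le C_0r\ \text{ for all observed variables }X,Y\Big\}
$$

*has probability tending to one. There is also an absolute constant $d$ with the following property. Suppose Assumption 2(ii) holds and $M^dr\to0$. On $\mathcal E$, uniformly over $i$, admissible $F\ni j$ and $l$, the quantities $\hat\theta_F$, $\hat\sigma_F^2$, $\hat\Gamma_F^{-1}$, $\hat\Delta_l(F)$ and the coefficient vector of $\hat\psi_{j,F}$ are within $CM^dr$ of their population values.*

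*Proof.* With $V=|X|\vee|Y|$, we have $|XY-\tilde X\tilde Y|\le V^21\{V>\kappa\}$. Therefore

$$
E|XY-\tilde X\tilde Y|\le C\kappa^{2-q}=Ce_Tr,\qquad \|XY-\tilde X\tilde Y\|\le C\kappa^{2-q/2}=Ce_T. \tag{A.5}
$$

Apply (B) to the centred truncated product with $x=C_0Tr/2$. Here $B=2\kappa^2$, and Davydov's inequality gives $v^2\le C$. Both $B^2$ and $xB\log^2T$ are $o(T)$. For large $C_0$ the bound is $O(N^{-3})$, and there are $O(N^2)$ pairs. This proves the first claim.

The moment matrices have dimension $O(M)$ and bounded entries. Block inversion at the intercept shows that $Q_F^{-1}$ and $\Gamma_F^{-1}$ have norm $O(M)$. Each listed quantity is built from these matrices by a fixed number of sums and products. The second claim follows from

$$
\|\hat D^{-1}-D^{-1}\|\le2\|D^{-1}\|^2\|\hat D-D\|,
$$

which holds whenever $\|D^{-1}\|\|\hat D-D\|\le1/2$. $\square$

Below, $\mathfrak p$ denotes a factor $C\{M\log(NT)\}^{d}$, where the absolute exponent $d$ may increase finitely many times. We take $d_0$ larger than all these exponents. Under Assumption 5, $\mathfrak pe_T\to0$, and hence $\mathfrak pr\to0$.

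Let $\tilde\psi_{j,F}$ be $\psi_{j,F}$ evaluated at the truncated instruments. Put

$$
\tilde\varepsilon_i=\tilde y_i-\beta_i'\tilde x_i-\sum_l\alpha_{i,l}\tilde y_l,\qquad \tilde\zeta_t=\tilde\psi_{j,F,t}\,\tilde\varepsilon_{i,t},\qquad \bar\zeta_{i,j,F}=T^{-1}\sum_t\tilde\zeta_t .
$$

**Lemma A.5.** *Under Assumptions 1, 2 and 5:*

*(a) For each fixed $u>0$, $\ \max_{i,j,F}\Pr(|\bar\zeta_{i,j,F}|>u\,\omega_{i,j,F}\,r)\le N^{-u^2/2+o(1)}$.*

*(b) $\ \max_{i,j,F}\big|T^{-1}\sum_{|t-t'|\le\ell}\tilde\zeta_t\tilde\zeta_{t'}-\omega_{i,j,F}^2\big|=o_p(1)$.*

*Proof.* Both $\psi_{j,F}$ and $\varepsilon_i$ are linear combinations of observed variables with coefficients of $\ell_1$ norm at most $\mathfrak p$. For $\varepsilon_i$ this follows from (A.1). By (A.5),

$$
|\tilde\zeta_t|\le\mathfrak p\kappa^2,\qquad |E\tilde\zeta_t|\le\mathfrak pe_Tr=o(r),\qquad \|\tilde\zeta_t-\zeta_t\|\le\mathfrak pe_T .
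$$

Both scores have $L^{q/2}$ norm at most $\mathfrak p$, so their autocovariances differ by at most $\mathfrak pe_T$ at each lag. By Davydov's inequality, the absolute autocovariances beyond lag $\ell$ sum to at most $\mathfrak p\varphi^{(1-4/q)\ell}=o(1)$. Hence, uniformly, $\tilde\zeta_t$ has $v^2\le C$ and $T^{-1}\operatorname{Var}(\sum_t\tilde\zeta_t)=\omega_{i,j,F}^2+o(1)$.

For (a), choose for each $T$ the triple that maximises the probability. Apply (MD) with $\lambda_T=\log N$. Its growth condition holds because $\mathfrak p\kappa^2r\log^2T\to0$.

For (b), consider a product of two truncated variables at date $t$ and two at date $t+h$, where $0\le h\le\ell$. It is bounded by $\kappa^4$ and has $L^{q/2}$ norm at most $C\kappa^2$. Along each residue class of $t$ modulo $2\ell$, it is mixing at the original geometric rate, so $v^2\le C\kappa^4$.

By (B), the centred sum over such a class is at most $\mathfrak p(\kappa^2\sqrt T+\kappa^4)$ in absolute value, outside an event of probability $(NT)^{-5}$. There are $O(N^4\ell^2)$ such sums. Thus, with probability tending to one, all these fourth-order sample moments are within $\mathfrak pe_T$ of their means.

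The statistic in (b) is a linear combination of these moments with coefficients of $\ell_1$ norm at most $\mathfrak p$. Its mean is $\omega_{i,j,F}^2+o(1)$, which proves (b). $\square$

### A.3 Contractive networks

**Lemma A.6.** *Suppose $A$ has $\ell_2$ or $\ell_\infty$ operator norm at most $a<1$, and let $\Xi=(I-A)^{-1}$. Then $(\Xi_{FF})^{-1}=I-A^F$, where $A^F$ has the same norm bound. Under Assumption 4, with centred covariates,*

$$
\psi_{j,F}=\sum_{l\in F}\beta_l^{-1}(I-A^F)_{lj}\,z_l .
$$

*Assumption 2(ii) holds with $c$ independent of $M$ in the $\ell_2$ case, and with $c$ depending on $M$ in the $\ell_\infty$ case.*

*Proof.* Let $O$ be the complement of $F$. Block inversion gives

$$
A^F=A_{FF}+A_{FO}(I-A_{OO})^{-1}A_{OF}.
$$

Given $v$, put $w=(I-A_{OO})^{-1}A_{OF}v$. Then $A$ maps $(v,w)$ to $(A^Fv,w)$. In either norm, $|(A^Fv,w)|\le a|(v,w)|$ implies $|A^Fv|\le a|v|$.

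We have $\operatorname{Cov}(z_l,y_j)=\beta_l\Xi_{jl}$. After centring, $Q_F=I$, and $G_F$ is block triangular with diagonal blocks $1$ and $\operatorname{diag}(\beta_F)\Xi_{FF}'$. Hence $G_F$ and its inverse have bounded spectral norms, uniformly in $M$ in the $\ell_2$ case. The displayed variable satisfies $E(\psi C_F)=\mathbf e_j$, so it equals $\psi_{j,F}$. $\square$

*Proof of Proposition 4.1.* Instrument validity is part of Assumption 4. By the preceding proof, the covariance matrix of the non-constant fitted regressors has eigenvalues in $[c,C]$. This gives Assumption 2(ii), and also 2(iii) with $\nu^2=c/C$. The formula for $\psi_{j,F}$ gives the norm bound. $\square$

### A.4 Proofs of the Main Theorems

**Proof of Theorem 3.1.** Work on $\mathcal E$, with $M=M_0$ to be chosen. By Lemma A.4, there is $C_1=C_1(M_0)$ such that

$$
|T^{-1/2}t_{i,j,H}-m_j(H)|\le C_1r \tag{A.6}
$$

whenever $H\cup\{j\}$ is admissible. Take $C_t>C_1$.

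*Before all links have entered.* Suppose $H\subseteq K_i$, $|H|+\bar k\le M_0$ and $U=S_i\setminus H\ne\varnothing$. By Assumption 3(iii) and Lemma A.3, some omitted link has absolute signal at least $c_1|\alpha_U|_\infty\ge c_1C_br$. Here $c_1$ does not depend on $M_0$. For large $C_b$, (A.6) shows that the algorithm continues and that the selected candidate $j^*$ satisfies

$$
|m_{j^*}(H)|\ge c_1|\alpha_U|_\infty-2C_1r\ge\tfrac12c_1|\alpha_U|_\infty>r .
$$

In particular, $j^*\in K_i$.

*Length of the path.* Consider $n$ consecutive such steps that start with the same omitted set $U$. By (A.2) and Assumption 3(i),

$$
c\,n\,|\alpha_U|_\infty\le Cn^{1-\gamma}\,\bar k\,|\alpha_U|_\infty .
$$

Hence $n\le n_0$, for an integer $n_0$ that does not depend on $M_0$. At most $\bar k$ nonempty omitted sets occur along the path. Set $M_0=\bar kn_0+\bar k+1$. The argument then covers the first $\bar kn_0+1$ steps, and these cannot all start with a link omitted. Thus $S_i\subseteq H$ after at most $\bar kn_0$ steps.

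*Stopping and pruning.* Once $S_i\subseteq H$, all remaining signals vanish by (A.1). By (A.6), the forward pass stops. For $j\in H$,

$$
m_j(H\setminus\{j\})=\frac{\alpha_{i,j}}{\sigma_H\|\psi_{j,H}\|}.
$$

This is zero for a non-link. For a link, it has the sign of $\alpha_{i,j}$ and absolute value at least $cC_br$. By (A.6), pruning returns exactly the signed support when $C_b$ is large.

If $\sup_i|K_i|$ is bounded, run the first step with $b_T$ in place of $|\alpha_U|_\infty$. It applies to every $H\subseteq K_i$ that omits a link, so the path stays in $K_i$ and has at most $|K_i|$ steps. Lemmas A.2 and A.3 are not needed, and the last step is unchanged. $\square$

**Proof of Theorem 3.2.** Let $K_i$ contain all candidates, and centre all population variables. Given $H$, let $O=\{1,\dots,N\}\setminus H$, and let $h'$ be row $i$ of $(I-A_{OO})^{-1}$. Solving the equations of the units in $O$ gives

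$$
y_i=h'A_{OH}\,y_H+h_i\beta_iz_i+u_H,\qquad u_H=\sum_{l\in O\setminus\{i\}}h_l\beta_lz_l+\sum_{l\in O}h_l\varepsilon_l .
$$

Since $u_H\perp Z_H$, it is the population IV residual. We have $|h|_1\le1/(1-a)$. Lemma A.6, applied to $A_{OO}$ and the set $\{i\}$, gives $h_i\ge1/(1+a)$. Therefore $c\le\sigma_H\le C$ for every $H$.

For $F=H\cup\{j\}$, Lemma A.6 gives

$$
\theta_{F,j}=\langle\psi_{j,F},u_H\rangle=(1-A^F_{jj})h_j,\qquad c\le\|\psi_{j,F}\|\le C\sqrt{|F|}.
$$

Hence, with constants independent of $|H|$,

$$
\frac{c\,|h_j|}{\sqrt{|H|+1}}\le|m_j(H)|\le C|h_j| . \tag{A.7}
$$

Let $O'=O\setminus\{i\}$ and $v=h_{O'}$. Put $U=S_i\setminus H$, and extend $\alpha_U$ by zeros. The definition of $h$ gives

$$
v=h_i\alpha_U+A_{O'O'}'v,\qquad\text{where}\quad |A_{O'O'}'v|_1\le a|v|_1 .
$$

This has two consequences. First, $|v|_1\ge c|\alpha_U|_1$ and $\sum_{l\notin U}|v_l|\le a|v|_1$. Therefore $\max_{j\in U}|h_j|\ge c|\alpha_U|_1/\bar k$.

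Second, $|v_l|\le C\bar h_l$, where $\bar h=\sum_{n\ge0}(|A|')^n|\alpha_U|$ with entrywise absolute values. The vector $\bar h$ depends on $H$ only through $U$, and $|\bar h|_1\le|\alpha_U|_1/(1-a)$.

For fixed $M_0$, Lemmas A.4 and A.6 give (A.6). Consider step $n\le M_0$, and suppose $U\neq\varnothing$. By (A.7), some omitted link has absolute signal at least $c|\alpha_U|_1/(\bar k\sqrt n)$. If $C_b$ is large, the algorithm continues and selects a candidate $j_n$ with at least half this signal. Thus

$$
\bar h_{j_n}\ge\frac{c\,|\alpha_U|_1}{\bar k\sqrt n}.
$$

The selected candidates are distinct. Over all steps with the same $U$, we therefore have $\sum n^{-1/2}\le C\bar k$. At most $\bar k$ nonempty sets $U$ occur, so the total number of such steps is at most $C\bar k^4$, with $C$ independent of $M_0$.

Choose $M_0>C\bar k^4+1$. Stopping and pruning then follow as in Theorem 3.1. $\square$

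**Proof of Theorem 3.3.** We work on $\mathcal E$. All bounds are uniform in $i$ and $j$.

*Step 1: approximate orthogonality.* In any draw, the probability of choosing a score more than $5/M$ from the best one is at most $N\cdot N^{-5}$. There are fewer than $N^3$ draws. With probability tending to one, no such choice occurs.

Let $l$ be the unit added to $F_m$. Then $\psi_{j,F_{m+1}}\perp y_l$. By Lemma A.4,

$$
\hat\Delta(F_m)\le|\langle\psi_{j,F_m},y_l\rangle|+\frac5M+\mathfrak pr\le C\|\psi_{j,F_{m+1}}-\psi_{j,F_m}\|+\frac CM .
$$

Averaging over $m$ and applying (A.3) gives $\min_m\hat\Delta(F_m)\le CM^{-\gamma}$. The last draw preserves this order. Also, $R_{jl}=0$ for $l\in\hat F_j$. Hence $\hat\tau\le CM^{-\gamma}$, and eventually $k\le s\le\sqrt M+1$.

*Step 2: the effect of selection.* Let $\hat\pi(F)$ be the conditional probability, given the data, that $\hat F_j=F$. Let $\pi(F)$ be the deterministic probability obtained by running the same draws with population scores.

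On $\mathcal E$, replacing population scores by sample scores changes the probability of each draw by a factor of at most $N^{2M\mathfrak pr}$. There are $M$ draws, so $\hat\pi(F)\le N^{o(1)}\pi(F)$ for all $F$. Write $\omega_j=\omega_{i,j,\hat F_j}$. By Lemma A.5(a),

$$
\begin{aligned}
\Pr\big(\mathcal E,\ |\bar\zeta_{i,j,\hat F_j}|>u\omega_jr\big)
&\le N^{o(1)}\sum_F\pi(F)\Pr\big(|\bar\zeta_{i,j,F}|>u\,\omega_{i,j,F}\,r\big)\\
&\le N^{-u^2/2+o(1)} .
\end{aligned} \tag{A.8}
$$

Put $\xi_j=T^{-1}\sum_t\hat\psi_{j,t}\tilde\varepsilon_{i,t}$. On $\mathcal E$, the sample moments between the instruments and $\tilde\varepsilon_i$ are at most $\mathfrak pr$. Lemma A.4 therefore gives $|\xi_j-\bar\zeta_{i,j,\hat F_j}|\le\mathfrak pr^2=o(r)$.

It suffices to argue along subsequences on which $\sqrt{2\log L/\log N}\to u_0\in[0,2]$. Choose $\iota>0$ such that

$$
2+\iota<\sqrt{2\delta}<2(1+\epsilon)-\iota .
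$$

Sum (A.8) over all pairs with $u=2+\iota$, and over the links with $u=u_0+\iota$. With probability tending to one,

$$
\begin{aligned}
|\xi_j|&\le\{2+\iota+o(1)\}\,\omega_jr&&\text{for all pairs},\\
|\xi_j|&\le\{u_0+\iota+o(1)\}\,\omega_jr&&\text{for all links}.
\end{aligned} \tag{A.9}
$$

*Step 3: removing the bias.* Let $\alpha$ be row $i$ of $A$, without its diagonal entry. The sample version of (2) gives the exact identity $g=\alpha+R\alpha+\xi$. Hence

$$
\alpha^{(n+1)}-\alpha-\xi=R\big(\alpha-[\alpha^{(n)}]_s\big).
$$

For any $v$, we have $|[v]_s-\alpha|_\infty\le2|v-\alpha|_\infty$. Indeed, since $s\ge k$, a link can be discarded only if a non-link with at least as large an absolute entry is retained. Moreover, $[v]_s-\alpha$ has at most $2s$ nonzero entries. Therefore

$$
|\alpha^{(n+1)}-\alpha-\xi|_\infty\le\chi\,|\alpha^{(n)}-\alpha|_\infty,\qquad \chi=4s\hat\tau\le8\sqrt{\hat\tau}\to0 .
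$$

Iterating, and using $|\alpha|_\infty\le C$ and (A.9), we obtain

$$
|\hat\alpha-\alpha-\xi|_\infty\le2\chi|\xi|_\infty+C\chi^{\log T}=o(r). \tag{A.10}
$$

*Step 4: studentisation.* By (A.9) and (A.10), $|[\hat\alpha]_s-\alpha|_1\le\mathfrak pr$. The normal equations in Step 3 of the algorithm then place the coefficient on $x_i$ within $\mathfrak pr$ of $\beta_i$.

All truncated data are bounded by $\kappa$. For the selected set $\hat F_j$, it follows that

$$
\max_t|\hat\psi_{j,t}\hat\varepsilon_t-\tilde\zeta_t|\le\mathfrak pr\kappa^2=\mathfrak pe_T .
$$

On $\mathcal E$, Cauchy–Schwarz gives $T^{-1}\sum_t|\tilde\zeta_t|\le\mathfrak p$. Thus $\hat\omega_j^2$ is within $\mathfrak pe_T$ of the statistic in Lemma A.5(b), and $\hat\omega_j/\omega_j\to1$ uniformly in probability.

*Step 5: thresholding.* We have $c_N/\sqrt{\log N}\to\sqrt{2\delta}$. By (A.9) and (A.10), every non-link satisfies

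$$
\frac{|\hat\alpha_j|}{\hat\omega_jr}\le2+\iota+o(1).
$$

Every link satisfies

$$
\frac{\operatorname{sign}(\alpha_{i,j})\,\hat\alpha_j}{\hat\omega_jr}\ge(1+\epsilon)(2+u_0)-u_0-\iota-o(1)\ge2(1+\epsilon)-\iota-o(1).
$$

The choice of $\iota$ gives exact recovery. $\square$

**Proof of Theorem 3.4.** *The family.* Take disjoint sets of $n=\lfloor N/2\rfloor$ receivers and $n$ senders. Consider all networks with exactly $L$ links from senders to receivers, in-degrees at most $k$, and common link coefficient $b=(1-\epsilon)b_T^*(\sigma)$. Then $A^2=0$.

Let $z_t\sim\mathcal N(0,I_N)$ and $u_t\sim\mathcal N(0,\sigma^2I_N)$ be independent of each other and over time. Set

$$
y_t=(I+A)z_t+u_t .
$$

This is model (1) with $x_i=(1,z_i)'$, unit slopes and $\varepsilon_t=(I-A)u_t$. The instruments are valid, and Assumption 1 holds.

At $A=0$ we have $Q_F=G_F=I$. Across the family, the entries of $G_F$ change by at most $b=O(r)$. Hence $\Gamma_F=I+o(1)$ in spectral norm, uniformly over $|F|\le M$. This gives Assumption 2 for any fixed $\nu<1$. The scores are independent over time, and

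$$
\omega_{i,j,F}^2=\sigma^2(1+|S_i|b^2)\|\psi_{j,F}\|^2=\sigma^2+o(1).
$$

So Assumption 5 holds as well.

*Reduction to a swap.* Under the uniform prior on this family, maximum likelihood minimises the average error probability. It therefore suffices to show, uniformly over the true network, that some other member has strictly higher likelihood with probability tending to one.

At most $L/k\le n/2$ receivers have $k$ links, and eventually $k\le n/2$. There are thus at least $n^2/4$ empty cells in rows with fewer than $k$ links. Moving any link $(i,j)$ to any such cell $(i',j')$ gives another member of the family.

Regard $u_i$ and $z_j$ as vectors in $\mathbb R^T$. Since $\log N=o(T)$, Gaussian concentration gives, uniformly,

$$
|z_j|_2^2=T\{1+o_p(1)\},\qquad |u_i|_2^2=\sigma^2T\{1+o_p(1)\},\qquad z_j'z_l=o_p(T)\quad(j\ne l).
$$

The move therefore changes the log-likelihood by

$$
\frac b{\sigma^2}\Big[u_{i'}'z_{j'}-u_i'z_j-bT\{1+o_p(1)\}\Big]. \tag{A.11}
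$$

*Existence of an improving swap.* Put $V_{ij}=\sqrt T\,u_i'z_j/(|u_i|_2|z_j|_2)$. By rotation invariance, these variables are symmetric and pairwise independent. Each is distributed as $\sqrt T\,w_1/|w|_2$, where $w\sim\mathcal N(0,I_T)$. Hence, for $x\ge0$,

$$
\Pr(V_{ij}>x)\ge1-\Phi\{(1+\epsilon/4)x\}-e^{-cT}.
$$

Take any $m\le N^2$ cells, with $m\to\infty$. The expected number with $V_{ij}>(1-\epsilon/2)\sqrt{2\log m}$ diverges. By pairwise independence and Chebyshev's inequality, at least one such cell exists with probability tending to one. The same holds for $-V_{ij}$.

Apply this to the eligible empty cells and, with the sign reversed, to the $L$ links. Along subsequences where $L$ is bounded, use any one link instead, for which $V_{ij}=O_p(1)$. With probability tending to one, some move satisfies

$$
u_{i'}'z_{j'}-u_i'z_j\ge\{1-\epsilon/2-o(1)\}\,T\,b_T^*(\sigma).
$$

Since $b=(1-\epsilon)b_T^*(\sigma)$, this move makes (A.11) positive. None of the bounds depends on the true support, which completes the proof. $\square$
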